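\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{A Constrained Dictionary of $L$-vectors compresses memoryless sources with a distortion measure at redundancy $L^{-3/2+o(1)}$, below that of LZ78 and of fixed codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A lossy compressor may be built from a quantizer followed by a lossless encoder that keeps $D$ dictionary entries and deletes the least recently used one (LRU). Ziv proposed such a scheme, based on LZ78, and studied its limit as $D$ grows. This paper determines the speed of convergence for finite-alphabet memoryless sources and finite additive distortion measures. Redundancy is measured at a fixed slope of the rate-distortion function, at which the least optimal rate $R$ is positive. The computation of the quantizer is not limited.

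First, it is shown that LZ78(LRU), with the best quantizer, has redundancy $(R/2+o(1))\ln\ln D/\ln D$. Unrestricted LZ78 obeys the same law, with the sequence length in place of $D$. This equals the redundancy $(\ln L)/(2L)$ of the best fixed codebook of dimension $L=(\ln D)/R$.

Then, a dictionary is considered whose entries are whole $L$-vectors, each sent explicitly at its first use and by a variable-length pointer afterwards. With LRU deletion, $D\ge e^{LR}$ entries and a clustering quantizer, its redundancy is $O(L^{-3/2}\ln^5L)$. The decoder depends on neither the source nor the distortion measure. Conversely, every dictionary of this kind, whatever its size and its deletion rule, has redundancy at least of order $L^{-3/2}\ln L$.

Thus, fitting the codebook to the data, which is usually counted as a cost of universality, improves the order of the redundancy even when the source is known.
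\end{abstract}

\section{Introduction and Summary of Results:}

Let $\bA$ and $\bB$ be finite source and reproduction alphabets. Let the letters of $X_1^n=X_1,\ldots,X_n$ be drawn independently from a distribution $P$ that is positive on $\bA$. Let $d:\bA\times\bB\to[0,\infty)$ be a distortion measure, extended to vectors by summation. Lengths are measured in nats.

Fix a slope $\lambda>0$ and put
\[
F=F(\lambda)=\min\{I(X;Y)+\lambda\E d(X,Y)\},
\]
where the minimum is over joint distributions with $X\sim P$. It is assumed throughout that
\begin{equation}\label{ass}
F<\lambda\min_y\E d(X,y),
\end{equation}
which says that rate zero is not optimal at this slope. Let $R>0$ be the least value of $I(X;Y)$ among the minimizers.

A lossless \emph{format} specifies a set of token streams, each with a length and an output $y_1^n$. The quantizer sees $X_1^n$ and may choose any stream. The \emph{redundancy} of the format is
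\begin{equation}\label{red}
r_n=\frac1n\,\E\inf_{\text{streams}}\bigl[\text{length}+\lambda d(X_1^n,y_1^n)\bigr]-F .
\end{equation}
When $n$ is not mentioned, lower bounds refer to $\liminf_n r_n$ and upper bounds to $\limsup_n r_n$.

This is the fixed-slope criterion of \cite{YZB}. An upper bound on $r_n$ gives a code whose rate is that close to the rate-distortion function, evaluated at the distortion of the code. A lower bound on $r_n$ bounds the excess rate at every distortion level of slope $\lambda$.

The LZ78 algorithm \cite{ZL}, preceded by an exhaustive quantizer, achieves the rate-distortion limit \cite{YK,YZB}. In \cite{Ziv}, Ziv constrained the dictionary to $D$ entries by LRU deletion. He fed it from an adaptive quantizer that maps each cluster of source vectors to one representative, and studied the limit $D\to\infty$ for individual sequences. Related cascades are treated in \cite{Merhav}.

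Without distortion, LZ78 has redundancy of order $1/\ln n$ \cite{LS}. With distortion, the order $\ln\ln n/\ln n$ has been suggested, or reported as an upper bound, for other variants of the algorithm \cite{K99,SM}. A fixed codebook of $L$-vectors has redundancy $(\ln L)/(2L)$ to leading order \cite{Pilc,ZYW}; see \cite{Fan} for variable-length indices. Codebooks that are transmitted or replenished from the data are also well known \cite{BSTW,ZBL,CEG,Fowler}. They are introduced in order to cope with unknown or changing statistics, and their description is treated as an overhead.

The question considered here is how fast a constrained dictionary can approach the limit. The results are as follows.
\begin{enumerate}
\item LZ78(LRU) has redundancy $(R/2+o(1))\ln\ln D/\ln D$. The version of \cite{Ziv}, which runs on vectors of dimension $(\log_2D)^{1/3}$, does not improve this order (Theorem~1).
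\item Every dictionary of $L$-vectors, as defined before Theorem~2, has redundancy at least of order $L^{-3/2}\ln L$ (Theorem~2).
\item One such dictionary, with LRU deletion, has redundancy $O(L^{-3/2}\ln^5L)$. For a suitable $L$ this is $O((\ln\ln D)^5/(\ln D)^{3/2})$ (Theorem~3).
\end{enumerate}

The exponent $3/2$ has the following informal explanation. A vector that is sent explicitly costs of order $L$ nats more than its own source vector requires. If it represents $m$ source vectors, this surplus buys each of them a match that is better, by order $L/m$ nats, than a pointer pays for. As long as $L/m$ exceeds the natural fluctuation $\sqrt L$ of a match, the logarithmic penalty is paid once per cluster instead of once per vector. The best clusters therefore have about $\sqrt L$ members.

Below, $C$ denotes a positive constant that depends only on $P,d,\lambda$ and may change from line to line. The parameters $L$ and $D$ are taken sufficiently large.

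\medskip
\noindent\emph{Preliminaries.}
Fix a minimizer with $I(X;Y)=R$. Let $Q$ be its output distribution, with support $\bB_0$ and entropy $H$. Put
\begin{gather*}
J(x)=-\ln\sum_yQ(y)e^{-\lambda d(x,y)},\qquad \zeta(y)=\sum_xP(x)e^{J(x)-\lambda d(x,y)},\\
\imath(x,y)=J(x)-\lambda d(x,y)-\ln\zeta(y),\qquad W(x|y)=P(x)e^{\imath(x,y)} .
\end{gather*}
The Kuhn--Tucker conditions \cite[Sec.~9.4]{Gal} state that $\E J(X)=F$, that $\zeta\le1$ with equality on $\bB_0$, and that the minimizer is $Q(y)W(x|y)$. They hold at every slope. Since $W>0$ and $R>0$, we have $H>R$. For vectors, $\imath$ is summed and $P,Q,W$ are multiplied over the coordinates.

Define the \emph{excess} of a stream by
\begin{equation}\label{exc}
\cE=\text{length}+\lambda d(X_1^n,y_1^n)-\sum_tJ(X_t)
=\text{length}-\sum_t\imath(X_t,y_t)+\sum_t\ln\frac1{\zeta(y_t)} .
\end{equation}
Then $nr_n=\E\inf\cE$. The last sum is nonnegative, and always $\cE\ge-Cn$.

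Call a letter $y$ \emph{informative} if $\imath(\cdot,y)$ is not constant. Such a letter gives $\imath(X,y)$ variance at least $1/C$ under $W(\cdot|y)$. For any other letter, $\imath(\cdot,y)=0$, and by \eqref{ass},
\begin{equation}\label{uninf}
\ln\frac1{\zeta(y)}=\lambda\E d(X,y)-F\ge\frac1C .
\end{equation}
An $L$-vector is \emph{regular} if at least half of its letters are informative.

Nearly optimal codes cannot have rate much below $R$. Precisely, for every $\delta>0$ there are $\lambda'\in(0,\lambda)$ and $\delta'>0$ such that, for all real $u,v$,
\begin{equation}\label{stab}
u+\lambda'v\ge F(\lambda')-\delta'\ \text{ and }\ u+\lambda v\le F+\delta'\quad\Longrightarrow\quad u\ge R-\delta .
\end{equation}
Indeed, let $R'$ be the rate of a minimizer at slope $\lambda'$. Eliminating $v$ gives
\[
(\lambda-\lambda')u\ge\lambda F(\lambda')-\lambda'F-2\lambda\delta'\ge(\lambda-\lambda')R'-2\lambda\delta',
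\]
and $\liminf R'\ge R$ as $\lambda'\to\lambda$, by compactness.

The first lemma is the usual change of measure behind pointwise converses (see \cite{K00}), with an extra test function. Consider a countable family of objects $\omega$, each of which assigns letters $y_t$ to some of the positions $t\le n$. Let $\imath(\omega)$ be the sum of $\imath(X_t,y_t)$ over those positions. Let $\E_\omega$ denote expectation when the $X_t$ are independent, with distribution $W(\cdot|y_t)$ at those positions and $P$ elsewhere.

\begin{lemma}
Let $w(\omega)>0$ satisfy $\sum_\omega w(\omega)\le1$, and let each $U_\omega$ be a positive function of $X_1^n$. With probability at least $1-e^{-z}$, every $\omega$ satisfies
\[
\imath(\omega)+\ln w(\omega)\le z+\ln\E_\omega U_\omega-\ln U_\omega .
\]
\end{lemma}

{\bf Proof:} The sum $\sum_\omega w(\omega)e^{\imath(\omega)}U_\omega/\E_\omega U_\omega$ has expectation at most $1$. Apply Markov's inequality. \hfill$\blacksquare$

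\begin{lemma}
Let $S$ be a sum of independent zero-mean variables, each bounded by a fixed constant, and let $S$ have variance $\sigma^2\ge1$.

(a) For $0<\gamma\le1$ and all $u$, $\E e^{-\gamma|S-u|}\le C/(\gamma\sigma)$. For large $\sigma$, $\Pr\{0\le S\le C\}\ge1/\sigma$.

(b) Let $\xi$ be an independent $N(0,v)$ variable, $v\ge1$. The density of $S+\xi$ differs everywhere from the $N(0,\sigma^2+v)$ density by at most $C(\sigma^{-2}+e^{-v/C})$.
\end{lemma}

{\bf Proof:} By the Berry--Esseen theorem, the distribution function of $S$ is within $C/\sigma$ of the Gaussian one. This gives the second claim of (a). It also shows that every unit interval has probability at most $C/\sigma$, and summing over intervals gives the first claim.

For $|\theta|$ below a small constant, the logarithm of the characteristic function of $S$ is $-\sigma^2\theta^2/2+O(\sigma^2|\theta|^3)$. There, the characteristic function differs from the Gaussian one by at most $C\sigma^2|\theta|^3e^{-\sigma^2\theta^2/4}$, whose integral is $O(\sigma^{-2})$. Over the other values of $\theta$, the factor $e^{-v\theta^2/2}$ has integral at most $Ce^{-v/C}$. Fourier inversion gives (b). \hfill$\blacksquare$

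\medskip
\noindent\emph{Fixed codebooks.}
The next two lemmas restate the known law \cite{Pilc,ZYW,Fan} in the form that is needed here. Short proofs are included, since both arguments are used again.

\begin{lemma}
Let $|\ln K-LR|\le L^{2/3}$, and put $z(\bx)=L^{-1/2}(\ln K-\E[\imath(\bX,\bY)|\bX=\bx])$, where the expectation is under the minimizer. There is a set $\cK\subset\bB_0^L$ of at most $K$ words such that, with probability at least $1-L^{-3}$,
\[
\ln K-\max_{\by\in\cK}\imath(\bX,\by)\le\tfrac12\ln L+\ln\ln L+C(1+z(\bX)^2).
\]
In particular, if $\ln K=LR+O(1)$, then $\ln K+\lambda\E\min_{\by\in\cK}d(\bX,\by)\le LF+(\frac12+o(1))\ln L$.
\end{lemma}

{\bf Proof:} Except with probability $o(L^{-3})$, we have $|z|\le2L^{1/6}$ and every letter occurs in $\bx$ at least half as often as expected. Fix such an $\bx$, and let $\chi(\theta)=\ln\sum_\by Q(\by)e^{\theta\imath(\bx,\by)}$. Then $\chi(1)=0$ and $\chi'(1)=\ln K-z\sqrt L$. Since $R>0$, also $L/C\le\chi''\le CL$ on $[\frac12,2]$.

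Put $u=\ln K-\frac12\ln L-\ln\ln L-C_0(1+z^2)$ and solve $\chi'(\theta)=u$. For large $L$, $L(\theta-1)^2\le C(1+z^2)$ with $C$ independent of $C_0$. Expanding $\chi(1)$ around $\theta$ gives $\theta u-\chi(\theta)\le u+C(1+z^2)$. By Lemma~2(a) under the tilted distribution,
\[
Q\{\by:\imath(\bx,\by)\ge u\}\ge\frac{e^{\chi(\theta)-\theta u}}{C\sqrt L}\ge\frac{4\ln L}{K},
\]
provided that $C_0$ is large. Hence $K$ independent words drawn from $Q$ all miss this set with probability at most $L^{-4}$. Averaging over $\bx$ yields $\cK$. The last claim follows from $\E z(\bX)^2=O(1)$. \hfill$\blacksquare$

\begin{lemma}
A fixed codebook of $L$-vectors, with lengths $a(\by)$ that satisfy $\sum e^{-a(\by)}\le1$, has redundancy at least $(\frac12-o(1))(\ln L)/L$.
\end{lemma}

{\bf Proof:} Let $n=NL$, and let $T_j=\imath(\bX_j,\by_j)-a(\by_j)$ for the $j$-th vector. Apply Lemma~1, with $U=1$ and $z=N$, to assignments of codewords to subsets of the $N$ positions, with weights $2^{-N}\prod e^{-a(\by_j)}$. With probability tending to one, every stream has $\sum T_j^+\le2N$.

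Consider a stream with $\cE\le N\ln L$. By \eqref{exc}, $\sum|T_j|\le CN\ln L$. By \eqref{exc} and \eqref{uninf}, all but a fraction $O((\ln L)/L)$ of its vectors are regular. Apply Lemma~1 to whole streams, with $w=e^{-\text{length}}$, $z=N$ and $U=\exp(-\sum|T_j|/\ln L)$. The $T_j$ are independent under $\E_\omega$, so Lemma~2(a) gives
\[
\cE\ge-\sum T_j\ge(1-o(1))N\ln\frac{\sqrt L}{C\ln L}-CN . \tag*{$\blacksquare$}
\]

\medskip
\noindent\emph{Dictionaries that grow incrementally.}
Put $\ell=\ln D$. An \emph{incremental format} with step $k$ keeps a dictionary of at most $D$ words, initially empty. Each token outputs a phrase, which is an entry or the empty word, followed by $k$ letters. The last phrase is cut at position $n$. Each token has length
\[
\beta=\ln\bigl((D+1)|\bB|^k\bigr).
\]
After each token, a rule that is any function of the tokens so far may insert the new phrase and delete entries. It is required that the entries never have more than $D\ell^3$ distinct nonempty prefixes. For $k\le\sqrt\ell$ this holds if the dictionary is a tree, and also if entries are limited to $(\log_2D)^2$ steps as in \cite{Ziv}.

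LZ78(LRU) is the case in which $k=1$, the longest matching entry is used, and the new phrase replaces the least recently used entry once the dictionary is full. Two versions are covered. In that of \cite{Ziv}, phrases longer than $(\log_2D)^2$ are not inserted. In the tree version there is no such limit, and the least recently used leaf is deleted.

Unrestricted LZ78 deletes nothing, and its $j$-th token has length $\ln(j|\bB|)$. A change of $O(1)$ in the length of each token, such as rounding to bits, does not affect the next theorem.

\begin{theorem}
Let the source be memoryless and let \eqref{ass} hold.

(a) Let $0\le\theta<\frac12$ and $k=O(\ell^\theta)$. As $D\to\infty$, every incremental format has redundancy at least
\[
\bigl(\tfrac12-\theta-o(1)\bigr)R\,\frac{\ln\ln D}{\ln D}.
\]

(b) The redundancy of LZ78(LRU) is $(R/2+o(1))\ln\ln D/\ln D$.

(c) For unrestricted LZ78, $r_n=(R/2+o(1))\ln\ln n/\ln n$.
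\end{theorem}

The lossy scheme of \cite{Ziv} has $\log_2D=k^3$. Part (a) applies to it with the constant $R/6$, whatever the quantizer.

{\bf Proof:} \emph{Lower bounds.} Let $n\ge D$. For a stream of $c$ phrases, let $T_j$ be the sum of $\imath(X_t,y_t)$ over the $j$-th phrase, minus $\beta$. Thus $\cE\ge-\sum T_j$. Lemma~1 will be used three times with $z=n/\ell$. The exceptional events contribute $o(1/\ell)$ to $r_n$.

The first step is to show that every stream satisfies
\begin{equation}\label{plus}
\sum_jT_j^+\le Cc(k+\ln\ell)+3n/\ell .
\end{equation}
Divide the phrases into consecutive groups of $E=\lceil D\ell^3\rceil$. For each group, form the tree of all prefixes of its phrases and of the entries that are present at its start. A phrase adds at most $k$ nodes, and the first group starts with an empty dictionary. Hence each tree has at most $(k+2)E$ nodes, and all the trees together have at most $(k+2)c$ nodes.

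Let $\omega$ consist of the phrase boundaries, the trees, a subset $\cI$ of the phrases, and one node of the appropriate tree for each phrase in $\cI$. It assigns letters to the phrases in $\cI$ only. A tree has a prefix-free description with $|\bB|$ bits per node. Therefore the weights
\[
w(\omega)=\ell^{-c}(1-1/\ell)^{n-c}\cdot2^{-|\bB|(\text{number of nodes})}\cdot2^{-c}\cdot((k+2)E)^{-|\cI|}
\]
sum to at most one. Since $\ln((k+2)E)\le\beta+C\ln\ell$, Lemma~1 with $U=1$ and $\cI=\{j:T_j>0\}$ gives \eqref{plus}.

It suffices to consider streams with $\cE\le Rn(\ln\ell)/\ell$. For these, $c\le Cn/\ell$. Give a whole stream the weight $2^{-c}e^{-\beta c}$; these weights sum to at most one. Fix a small $\delta>0$, and take $\lambda',\delta'$ from \eqref{stab}. By Lemma~1 at slope $\lambda'$ with $U=1$, and by Hoeffding's inequality for the sums of $J$ at the two slopes, the hypotheses of \eqref{stab} hold for the rate and the distortion of the stream. Hence
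\begin{equation}\label{count}
c\beta\ge(R-\delta)n .
\end{equation}
Together with \eqref{plus} and the bound on $\cE$, this yields $\sum|T_j|\le Cc(k+\ln\ell)$.

It follows that all but $o(c)$ of the phrases have $T_j\ge-\beta/2$. Each of these contains at least $\ell/C$ informative letters. Apply Lemma~1 to whole streams with $U=\exp(-\gamma\sum|T_j|)$, where $\gamma=1/(k+\ln\ell)$. By Lemma~2(a),
\[
\cE\ge-\sum T_j\ge(1-o(1))\,c\ln\frac{\gamma\sqrt\ell}{C}-Cc\ge\bigl(\tfrac12-\theta-o(1)\bigr)c\ln\ell .
\]
Now \eqref{count} and $\beta\sim\ell$ prove (a), and with it the lower bound in (b).

For (c), put $D=\lceil C_0n/\ln n\rceil$ with $C_0$ large. A stream with more than $D$ phrases has length at least $\ln D!$, and hence $\cE\ge n$. Any other stream belongs to an incremental format with $k=1$. Its length is at least $c\beta-O(D)$, because $\ln c!\ge c\ln D-D$. Since $D=O(n/\ell)$, the same lower bound holds.

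\emph{Upper bounds.} Fix a small $\epsilon>0$. By Lemma~3, choose a dimension $q$, a codebook $\mathcal V\subset\bB^q$ and a map $\phi:\bA^q\to\mathcal V$ with
\[
\ln|\mathcal V|+\lambda\E d(X_1^q,\phi(X_1^q))\le q(F+\epsilon).
\]
By Shannon's converse and \eqref{stab}, the entropy $H_\phi$ of $\phi(X_1^q)$ is at least $qR/2$. In the rest of this proof, $O(\cdot)$ may depend on $\epsilon$.

Put $K=\lfloor D/\ell^3\rfloor$ and $L=\lfloor(\ln K)/R\rfloor$, and take $\cK$ from Lemma~3. Let $\mathbf Z$ be the word of $\cK$ that is nearest to a source $L$-vector. Shannon's converse and Lemma~3 give $H(\mathbf Z)\ge\ln K-\ln\ell$.

The quantizer follows the state of the parser and works in epochs of $D$ insertions. Each epoch has a marker $\alpha\in\bB$, and two different letters alternate as markers. An epoch has two parts.
\begin{enumerate}
\item Ignoring the source, output all the distinct nonempty prefixes of the words $\alpha^q\by$, $\by\in\cK$, in order of length.
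\item Repeatedly form a \emph{data phrase}, as follows. Output $\alpha^q$, then the word $\mathbf Z$ for the next $L$ source letters, and then the $\phi$-codewords of successive $q$-vectors. Stop as soon as the parser closes the phrase, possibly inside a codeword.
\end{enumerate}
Only words that begin with $\alpha$ are used in the epoch. Hence LRU deletes all the older entries and none of the new ones, and the next epoch starts with no entry that begins with its marker. Each word of part 1 is therefore parsed as one phrase. Part 1 has $O(K\ell)$ phrases, and its total length and distortion are $O(K\ell^2)=O(D)$.

Let $\nu\ge1$ be the number of $\phi$-codewords begun in a data phrase. Fewer than $q$ source letters beyond the end of the phrase have been examined, and they are passed over by the next marker or by part 1. So, given the past, the letters that determine a data phrase are independent with distribution $P$, and $\nu$ is a bounded stopping time.

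The list that consists of $\mathbf Z$ and the $\nu$ codewords has entropy $H(\mathbf Z)+H_\phi\E\nu$, by Wald's identity. It is determined by the phrase and the last codeword, so it takes at most $(D+1)|\bB||\mathcal V|$ values. Hence $q\E\nu\le(8/R)\ln\ell+O(1)$.

Give a data phrase the weight $w=1/(Kq\nu(\nu+1)|\mathcal V|^\nu)$. By Lemma~3, Wald's identity and Jensen's inequality, conditionally on the past,
\begin{equation}\label{wald}
\E\Bigl[\ln\frac1w+\lambda(\text{distortion})-F\cdot(\text{number of letters})\Bigr]\le\bigl(\tfrac12+C\epsilon+o(1)\bigr)\ln\ell .
\end{equation}

It remains to compare $\ln(1/w)$ with the token length $\beta=\ln D+O(1)$. The data phrases that are inserted in an epoch are distinct. Each is determined by $\mathbf Z$, the codewords and the place of the cut, so their weights sum to at most one. A phrase that is too long to be inserted has $w\le1/D$. Thus, in every epoch, $\sum\ln(Dw)\le D$.

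At most $n/L+1$ data phrases start by position $n$. Each complete epoch contains at least $D/2$ of them, and the last phrase overshoots $n$ by $O(D)$ letters. Summing \eqref{wald} gives
\[
nr_n\le(n/L+1)\bigl(\tfrac12+C\epsilon+o(1)\bigr)\ln\ell+O(n/L+D).
\]
Since $L\sim\ell/R$ and $\epsilon$ is arbitrary, (b) follows. For (c), take $D=\lceil C_0n/\ln n\rceil$ with $C_0$ so large that the first epoch never ends. Then nothing is deleted, every token has length at most $\beta$, and the same bound applies. \hfill$\blacksquare$

\medskip
\noindent\emph{Dictionaries of $L$-vectors.}
The lower bound above rests on the fact that an incremental dictionary has a short description, so that it cannot be fitted closely to the data. This suggests inserting whole vectors.

In a \emph{vector dictionary} of dimension $L$, an entry is a pair $(\by,b)$. Here $\by\in\bB^L$, and $b>0$ is a pointer length taken from a given countable set. The dictionary is initially empty, and there are two kinds of tokens.
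\begin{itemize}
\item A \emph{literal} $(\by,b)$ has a given length $a(\by,b)$. It outputs $\by$ and inserts $(\by,b)$ as a new entry.
\item A \emph{pointer} to an entry $(\by,b)$ has length $b$ and outputs $\by$.
\end{itemize}
After each token, entries may be deleted by a rule that is any function of the tokens so far. For some fixed $\rho\in(0,1]$, it is required that before every token
\begin{equation}\label{kraft}
\sum_{(\by,b)}e^{-a(\by,b)}\le\rho,\qquad\sum_{\text{entries}}e^{-b}\le1-\rho .
\end{equation}
The lengths thus satisfy Kraft's inequality at every step, and arithmetic coding realizes them to within two bits over the whole stream. Equal-length pointers and fixed codebooks are special cases. Here $n$ runs through the multiples of $L$.

\begin{theorem}
Let the source be memoryless and let \eqref{ass} hold. For all sufficiently large $L$, every vector dictionary of dimension $L$ has redundancy at least
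\[
\frac{\ln L}{C\,L^{3/2}},
\]
regardless of its number of entries, its literal lengths and its deletion rule.
\end{theorem}

{\bf Proof:} Let $n=NL$. The statements below hold for all streams at once, with probability tending to one as $N\to\infty$.

A \emph{cluster} $\Gamma$ consists of the positions of a literal $(\by,b)$ and of all the pointers to the entry that it creates. Let $m$ be its size, let $\tau$ be the distance in tokens between its first and last positions, and put
\[
S_\Gamma=\sum_{j\in\Gamma}\imath(\bX_j,\by)-a(\by,b)-(m-1)b .
\]
Then $\cE\ge-\sum S_\Gamma$. The entry is present for at least $\tau$ steps, so \eqref{kraft} gives
\begin{equation}\label{life}
\sum_\Gamma\tau e^{-b}\le N .
\end{equation}

Give a possible cluster, with successive gaps $g_1,\ldots,g_{m-1}\ge1$, the weight
\[
e^{-a(\by,b)}\prod_{j=1}^{m-1}e^{-b}\exp(-2g_je^{-b}).
\]
Each factor of the product sums over $g_j$ to at most $\frac12$. The clusters that start at a given position therefore have total weight at most $2$. Give a collection of disjoint clusters the product of their weights, times $3^{-N}$. These weights sum to at most one. Lemma~1 with $U=1$ and $z=N$, together with \eqref{life}, yields
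\begin{equation}\label{Splus}
\sum_\Gamma S_\Gamma^+\le(3+\ln3)N\le5N .
\end{equation}

It suffices to consider streams with $\cE\le N$. By \eqref{exc} and \eqref{Splus},
\begin{equation}\label{Sabs}
\sum_\Gamma|S_\Gamma|\le11N .
\end{equation}
By \eqref{uninf}, only $O(N)$ letters are not informative. Hence at least $0.9N$ of the output vectors are regular.

By Lemma~2(a), there is a constant $C_1$ such that, with $\gamma=C_1/\sqrt L$, any $m$ positions that carry a regular vector $\by$ satisfy
\begin{equation}\label{anti}
\E_\omega\exp\Bigl(-\gamma\Bigl|\sum_j\imath(\bX_j,\by)-u\Bigr|\Bigr)\le\frac1{e\sqrt m}\qquad\text{for all }u .
\end{equation}
Call a cluster \emph{large} if $m>M=C_2\sqrt L$, where $C_2$ is chosen below. There are at most $N/M$ large clusters. For each pointer $j$ in a large cluster, put $T_j=\imath(\bX_j,\by)-b$.

In each large cluster, keep only the pointers with $T_j>0$. If any are kept, then $b\le CL$. Repeat the argument for \eqref{Splus} on these thinned clusters, with two changes: replace $b$ by $\lceil b\rceil$, and replace $e^{-a}$ by the uniform distribution on the at most $e^{CL}$ possible pairs $(\by,\lceil b\rceil)$. Inequality \eqref{life} remains valid, and the result is
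\[
\sum T_j^+\le6N+CLN/M .
\]
Also, the $T_j$ of a large cluster $\Gamma$ sum to at least $S_\Gamma-CL$. By \eqref{Sabs}, it follows that $\sum|T_j|\le23N+CLN/M$. Fix $C_2$ so that $\gamma\sum|T_j|\le N/10$ for large $L$.

Now apply Lemma~1 to whole streams, with $w=e^{-\text{length}}$ and $z=N/L$, for each of two test functions.

Suppose first that at least $0.45N$ regular vectors lie in large clusters. At least $0.4N$ of them are pointers. With $U=\exp(-\gamma\sum|T_j|)$, \eqref{anti} for single positions gives
\[
\cE\ge0.4N-N/10-N/L\ge N/4 .
\]

Otherwise, at least $0.45N$ regular vectors lie in clusters of size at most $M$. Take $U=\exp(-\gamma\sum|S_\Gamma|)$. By \eqref{anti}, a cluster of $m$ regular vectors contributes at least $1+\frac12\ln m$ to $-\ln\E_\omega U$. The function $(1+\frac12\ln m)/m$ is decreasing, so \eqref{Sabs} gives
\[
\cE\ge0.45N\,\frac{1+\frac12\ln M}{M}-11\gamma N-\frac NL\ge\frac{N\ln L}{C\sqrt L}.
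\]
Dividing by $n=NL$ completes the proof. \hfill$\blacksquare$

\medskip
\noindent\emph{An LRU dictionary that attains the exponent.}
Let $\mathrm{LRU}(L,D)$ be the following vector dictionary. The pointer lengths are the multiples of $1/L$ in $(0,L^2]$. The literal lengths are
\[
a(\by,b)=(|\bB|+4)\ln(L+1)+\ln|\mathcal T(\by)|,
\]
where $\mathcal T(\by)$ is the set of vectors with the same composition as $\by$. After each insertion, the least recently used entries are deleted until at most $D$ remain and $\sum e^{-b}\le1-1/L$. Then \eqref{kraft} holds with $\rho=1/L$. This format depends only on $L$, $D$ and $\bB$. Since $|\mathcal T(\by)|Q(\by)\le1$, a literal has length at most $-\ln Q(\by)+C\ln L$.

To describe the quantizer, put
\[
\Lambda=\ln L,\qquad\Delta=\Lambda\sqrt L,\qquad\kappa=L/\Delta,\qquad N=\lfloor e^{LR-\Delta}\rfloor,\qquad K=\lfloor N/L^2\rfloor ,
\]
and take $\cK$ from Lemma~3. A source vector $\bx$ that is treated as a \emph{single} is given the charge
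\[
\ln(KL)+1-\max_{\by\in\cK}\imath(\bx,\by).
\]
A cluster $\bx_1,\ldots,\bx_m$ with $m\le L$ and with a representative $\by\in\bB_0^L$ is given the charge
\[
\Lambda^2-\ln Q(\by)+(m-1)\ln\frac Nm-\sum_{j=1}^m\imath(\bx_j,\by).
\]
The source is cut into frames of $K+N$ vectors. Each frame is encoded as follows, with pointer lengths rounded up to multiples of $1/L$.
\begin{enumerate}
\item Ignore the first $K$ source vectors. In their place, send the words of $\cK$ as literals with $b=\ln(KL)$, repeating words if necessary.
\item Partition the other $N$ vectors into singles and clusters, and choose the representatives, so that the total charge is least.
\item Send each single as a pointer to its best word in $\cK$.
\item For a cluster of size $m$, send the representative as a literal with $b=\ln(N/m)+3/L$ at the first position, and send pointers to it at the other positions.
\end{enumerate}

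The entries created in a frame satisfy $\sum e^{-b}\le1/L+e^{-3/L}\le1-1/L$, and there are at most $K+N\le e^{LR}$ of them. Older entries are never used. So, if $D\ge e^{LR}$, no entry is deleted during the frame that created it. The excess of a frame is at most its total charge plus $CKL\le CN/L$.

The task is to show that independent source vectors admit a partition of small charge. The proof plants a good cluster among them and shows that this hardly changes the expected optimum. Planting, and the use of a second moment together with concentration, are familiar from random graph theory \cite{Frieze,AC}. The next lemma constructs the cluster.

\begin{lemma}
Let $N/L\le s\le N$. There are a random vector $\bY\in\bB_0^L$, a size $m=m(\bY)$ between $\kappa/C$ and $C\kappa$, and vectors $\bX_1,\ldots,\bX_m$ that are exchangeable given $\bY$, with the following properties.

(i) Always, $\ln Q(\bY)+\sum_{j\le m}\imath(\bX_j,\bY)\ge\ln\binom sm-\ln s-2\Lambda^2$.

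(ii) The expected number of indices $j$ with $\bX_j=\bx$ is $(\E m+h(\bx))P(\bx)$, where $h\le h_0=C\Lambda^2$.

(iii) For $2\le j\le m_0$,
\[
\frac{\Pr\{m=m_0,\ \bX_1=\bx_1,\ldots,\bX_j=\bx_j\}}{P(\bx_1)\cdots P(\bx_j)}\le2L\,\Theta(m_0,j),
\qquad
\Theta(m_0,j)=\frac{e^{-\Lambda^2/4}\binom sj}{s\binom{m_0}j^2}.
\]
\end{lemma}

{\bf Proof:} Call a probability \emph{negligible} if it is at most $e^{-\Lambda^2/C}$. For large $L$, this property is preserved under multiplication by a fixed power of $L$. Note that $LR-\Delta-2\Lambda\le\ln s\le LR-\Delta$.

Under a base distribution $\PP$, draw $\bY$ from $Q$ and then draw $\bX_1,\bX_2,\ldots$ independently from $W(\cdot|\bY)$. Let $\mu(\by)$ and $V(\by)$ be the conditional mean and variance of $\imath(\bX_1,\by)$. Let $\mathcal Y$ be the set of $\by$ with
\[
|\mu(\by)-LR|\le\Delta/4,\qquad|\ln Q(\by)+LH|\le\Delta,\qquad V(\by)\ge L/C .
\]
Its complement has negligible probability, by Hoeffding's inequality.

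\emph{The size.} For $\by\in\mathcal Y$, put
\[
u(m,\by)=\ln\binom sm-\ln s-\ln Q(\by)-\Lambda^2 .
\]
At $m=1$, the difference $m\mu(\by)-u(m,\by)$ equals $-(H-R+o(1))L$. For $m\le L$, its increment is $\mu(\by)-\ln\frac{s-m}{m+1}$, which lies in $[\Delta/2,2\Delta]$. Let $m(\by)$ be the first $m$ at which the difference is nonnegative, and let $u$ denote $u(m(\by),\by)$. Then $m(\by)$ is of order $\kappa$, and $0\le m\mu-u\le2\Delta$.

\emph{The reweighting.} Let $\varphi$ be the $N(0,\Lambda^2)$ density, and let $S=\sum_{j\le m}\imath(\bX_j,\bY)$. Define $\PP'$ as follows. Draw $\bY$ from $\mathcal Y$ with probability proportional to $Q(\by)/m(\by)$. Given $\bY$, multiply the distribution of the $\bX_j$ by $\varphi(S-u)$ and normalize.

The normalizing constant is the density at $u$ of $S$ plus independent $N(0,\Lambda^2)$ noise. Since $\Delta^2/(mV)=O(\Lambda^2/\kappa)$, Lemma~2(b) shows that it equals
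\[
\bigl(2\pi(mV+\Lambda^2)\bigr)^{-1/2}\bigl(1+O(\Lambda^2/\kappa)\bigr).
\]
In particular $\PP'\le L\,\PP$, and the inequality
\begin{equation}\label{window}
|S-u|\le\Lambda^2/4
\end{equation}
fails with negligible $\PP'$-probability.

Fix one vector $\bX_j$ and average $\varphi(S-u)$ over the other $m-1$. By Lemma~2(b), the average is at most
\[
\bigl(2\pi((m-1)V+\Lambda^2)\bigr)^{-1/2}\bigl(1+O(1/\kappa)\bigr).
\]
So, given $\bY$, the distribution of $\bX_j$ under $\PP'$ is at most $(1+C\Lambda^2/\kappa)W(\cdot|\bY)$. Summing over $j$ cancels the factor $1/m(\by)$, and $\sum_\by Q(\by)W(\bx|\by)=P(\bx)$. The expected number of $j$ with $\bX_j=\bx$ is therefore at most
\begin{equation}\label{rows}
(1+C\Lambda^2/\kappa)\,(\E'm)\,P(\bx).
\end{equation}

\emph{The subclusters.} For $\cI\subset\{1,\ldots,m\}$, let
\[
\Phi_\cI=\sum_\by Q(\by)\exp\sum_{j\in\cI}\imath(\bX_j,\by).
\]
This is the density of $(\bX_j)_{j\in\cI}$ under $\PP$, relative to independent source vectors. We claim that, except with negligible $\PP'$-probability,
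\begin{equation}\label{sub}
\Phi_\cI\le\Theta(m,|\cI|)\qquad\text{whenever }|\cI|\ge2 .
\end{equation}
Since $\PP'\le L\,\P P$, exceptional events may be estimated under $\PP$, and a union bound over all $m\le L$ is allowed. Write $j=|\cI|$.

Let $2\le j\le\Lambda^2$. Then $\ln\Phi_\cI$ is a sum of $L$ independent terms, each bounded by $Cj$. In single-letter notation, their mean is
\[
jR-I(Y;X_1,\ldots,X_j)\le(j-1)R-\delta,\qquad\delta=I(Y;X_2|X_1).
\]
Here $\delta>0$, because $W>0$ and $R>0$. By Hoeffding's inequality, $\ln\Phi_\cI\le(j-1)LR-\delta L/2$, except with probability $e^{-L/(Cj^2)}$. This remains negligible after summing over at most $L^j$ sets. Since $\ln\Theta(m,j)=(j-1)LR-o(L)$, \eqref{sub} follows in this range.

Let $j>\Lambda^2$, and put $A_\cI=-\ln\PP(\bY\,|\,\bX_t,\,t\in\cI)$. By Bayes' rule,
\begin{equation}\label{bayes}
\ln\Phi_\cI=\ln Q(\bY)+\sum_{t\in\cI}\imath(\bX_t,\bY)+A_\cI .
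\end{equation}
We may assume that the letters of $\bB_0$ have distinct distributions $W(\cdot|y)$. Indeed, merging letters with the same distribution gives a minimizer with the same rate. In one coordinate, the inverse square root of the posterior probability of the true letter $y$ is at most
\[
1+\sum_{y'\ne y}\Bigl(\frac{Q(y')}{Q(y)}\prod_{t\in\cI}\frac{W(x_t|y')}{W(x_t|y)}\Bigr)^{1/2}.
\]
The Bhattacharyya coefficients are less than one, so the expectation of this bound is at most $1+Ce^{-j/C}$. Hence $\E e^{A_\cI/2}\le(1+Ce^{-j/C})^L\le2$. By Markov's inequality and a union bound, except with negligible probability, all these sets satisfy
\[
A_\cI\le2\ln\binom mj+\Lambda^2/4 .
\]
Also, except with negligible probability, every $t\le L$ satisfies $\imath(\bX_t,\bY)\ge LR-\Delta/2\ge\ln s+\Delta/2$. Subtract from $S$ the $m-j$ terms that lie outside $\cI$. Then \eqref{window} and \eqref{bayes} give
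\[
\ln\Phi_\cI\le\ln\binom sm-\ln s-\frac{\Lambda^2}2-(m-j)\Bigl(\ln s+\frac\Delta2\Bigr)+2\ln\binom mj .
\]
This is at most $\ln\Theta(m,j)$, because $\binom sm\le s^{m-j}\binom sj$, $\binom mj\le L^{m-j}$ and $\Delta/2\ge4\Lambda$. The claim is proved.

Finally, condition $\PP'$ on \eqref{window} and \eqref{sub}. These events are symmetric in the $\bX_j$ and fail with negligible probability. Property (i) follows from \eqref{window}, and (ii) follows from \eqref{rows}. The ratio in (iii) is at most $2L\Phi_{\{1,\ldots,j\}}$, and it vanishes unless $\Phi_{\{1,\ldots,j\}}\le\Theta(m_0,j)$. \hfill$\blacksquare$

\begin{theorem}
Let the source be memoryless and let \eqref{ass} hold. For all sufficiently large $L$ and all $D\ge e^{LR}$, the redundancy of $\mathrm{LRU}(L,D)$ is at most
\[
\frac{C\ln^5L}{L^{3/2}} .
\]
In particular, the one format with $L=\lfloor\ln D/\ln|\bB|\rfloor$ has redundancy $O((\ln\ln D)^5/(\ln D)^{3/2})$ for each $P,d,\lambda$ that satisfy \eqref{ass}.
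\end{theorem}

{\bf Proof:} For $s\le N$, let $G_s(\bx_1,\ldots,\bx_s)$ be the least total charge of a partition of $s$ vectors. Let $g_s$ be its expectation for independent source vectors. By the discussion of the quantizer, it suffices to show that $g_N\le CN\Lambda^5/\sqrt L$.

Changing one source letter changes $G_s$ by at most $C$. The Efron--Stein inequality \cite{ES} therefore gives
\begin{equation}\label{var}
\operatorname{Var}G_s\le CsL .
\end{equation}
The charge of a single never exceeds $CL$. In Lemma~3, $|z|\le3\Lambda$ except with negligible probability, so this charge is at most $C\Lambda^2$ except with probability $2L^{-3}$. Consequently, the expected charge of a single is at most $C\Lambda^2$ under every distribution that is bounded by $L\cdot P$.

Fix $N/L\le s\le N$. Plant the cluster of Lemma~5 at a uniformly chosen set of $m$ of the $s$ positions, and fill the other positions with independent source vectors. Relative to the source, the resulting density is
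\[
\Psi=\sum_{m}\binom sm^{-1}\sum_{|\cI|=m}f_m(\bx_\cI),
\]
where $f_m$ is the symmetric density of the cluster on the event that its size is $m$.

Apply Hoeffding's orthogonal decomposition \cite{Hoef} to the term of size $m$. Its component of degree $j$ has squared $L^2$ norm
\[
\binom mj^2\binom sj^{-1}\|\tilde f_{m,j}\|_2^2 ,
\]
where $\tilde f_{m,j}$ is an orthogonal projection of the marginal $f_{m,j}$ of $f_m$ on $j$ vectors. That marginal is nonnegative and has mass at most one, so $\|\tilde f_{m,j}\|_2^2\le\max f_{m,j}$. By Lemma~5(iii), each component of degree $j\ge2$ has squared norm at most $2Le^{-\Lambda^2/4}/s$. There are at most $L^2$ pairs $(m,j)$. The components of degree one are given by Lemma~5(ii). Hence
\begin{equation}\label{dec}
\Psi=1+\frac1s\sum_{t=1}^sh(\bx_t)+\Psi',\qquad\E\Psi'=0,\qquad\|\Psi'\|_2\le(sL)^{-1/2}.
\end{equation}

The linear term in \eqref{dec} can be cancelled by sometimes planting a single instead. The function $h$ has mean zero under $P$, and $-\E m\le h\le h_0$. Thus $(1-h/h_0)P$ is a probability distribution that is bounded by $L\cdot P$. Planting one vector from it, at a uniformly chosen position, gives the density $1-(sh_0)^{-1}\sum_th(\bx_t)$.

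Now plant the cluster with probability $p=1/(1+h_0)$, and otherwise plant this single. The density of the mixture is exactly $1+p\Psi'$. By \eqref{var}, \eqref{dec} and the Cauchy--Schwarz inequality, the expectation of $G_s$ under the mixture differs from $g_s$ by at most $C$.

Let $M$ be the number of planted vectors. Given the planted part, the other $s-M$ vectors are independent source vectors. Treating the planted part as one member of the partition yields
\begin{equation}\label{rec}
g_s\le C+\E[\text{charge of the planted part}]+\E g_{s-M},
\qquad
\E M\ge p\,\E m\ge\frac{\kappa}{C\Lambda^2}.
\end{equation}

By Stirling's formula, $\ln\binom sm=m\ln(es/m)+O(\Lambda)$. So, by Lemma~5(i), the charge of a planted cluster is at most
\[
(m-1)\ln\frac Nm-\ln\binom sm+\ln s+3\Lambda^2\le m\ln\frac N{es}+C\Lambda^2 .
\]
Put $\psi(s)=s\ln(N/s)$, with $\psi(0)=0$. This function is concave and nonnegative on $[0,N]$, and $\psi'(s)=\ln(N/(es))\ge-1$. Hence the charge of a planted cluster is at most $\psi(s)-\psi(s-m)+C\Lambda^2$. Likewise, the expected charge of a planted single is at most $\psi(s)-\psi(s-1)+C\Lambda^2$.

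With $e_s=g_s-\psi(s)$, \eqref{rec} becomes
\[
e_s\le\E e_{s-M}+C\Lambda^2\qquad(N/L\le s\le N).
\]
For $s<N/L$, using only singles gives $e_s\le C\Lambda^2N/L$. Induction on $s$, with the lower bound on $\E M$, now gives
\[
e_s\le\frac{C\Lambda^4}{\kappa}\,s+\frac{C\Lambda^2N}{L}\qquad(s\le N).
\]
Since $\psi(N)=0$ and $\kappa=\sqrt L/\Lambda$, it follows that $g_N=e_N\le CN\Lambda^5/\sqrt L$.

An incomplete last frame is sent by literals and has no effect as $n\to\infty$. This proves the first statement. The second follows from $R\le\ln|\bB|$. \hfill$\blacksquare$

\medskip
The quantizer above works on frames of a fixed length, and the excess of a frame depends only on its own source letters. The bound of Theorem~3 therefore holds, without the expectation in \eqref{red}, for every individual sequence whose non-overlapping blocks of each length have the limiting frequencies given by $P$.

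Theorems~2 and~3 together show that the least redundancy of a vector dictionary of dimension $L$ is $L^{-3/2+o(1)}$, and that LRU attains this exponent. A factor $\ln^4L$ separates the two bounds. The quantizer of Theorem~3 searches over all partitions of a frame. Whether the greedy clustering of \cite{Ziv}, or any efficient procedure, attains the same exponent is left open.

\begin{thebibliography}{99}

\bibitem{Ziv} J.~Ziv, ``A constrained-dictionary version of LZ78 asymptotically achieves the finite-state compressibility with a distortion measure,'' arXiv:1409.1323, 2014.

\bibitem{ZL} J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable-rate coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{YK} E.-H.~Yang and J.~C.~Kieffer, ``Simple universal lossy data compression schemes derived from the Lempel--Ziv algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

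\bibitem{YZB} E.-H.~Yang, Z.~Zhang and T.~Berger, ``Fixed-slope universal lossy data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{Merhav} N.~Merhav, ``Lossy compression of individual sequences revisited: Fundamental limits of finite-state encoders,'' arXiv:2401.01779, 2024.

\bibitem{LS} G.~Louchard and W.~Szpankowski, ``On the average redundancy rate of the Lempel--Ziv code,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{K99} I.~Kontoyiannis, ``An implementable lossy version of the Lempel--Ziv algorithm, Part I: Optimality for memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{SM} N.~Santhanam and D.~Modha, ``Optimal Lempel--Ziv based lossy compression for memoryless data: How to make the right mistakes,'' arXiv:1210.4700, 2012.

\bibitem{Pilc} R.~J.~Pilc, ``The transmission distortion of a source as a function of the encoding block length,'' \emph{Bell Syst. Tech. J.}, vol.~47, 1968.

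\bibitem{ZYW} Z.~Zhang, E.-H.~Yang and V.~K.~Wei, ``The redundancy of source coding with a fidelity criterion, Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{Fan} Y.~Fan, ``Exact redundancy under average and almost-sure distortion constraints,'' arXiv:2611.19729, 2026.

\bibitem{BSTW} J.~L.~Bentley, D.~D.~Sleator, R.~E.~Tarjan and V.~K.~Wei, ``A locally adaptive data compression scheme,'' \emph{Commun. ACM}, vol.~29, 1986.

\bibitem{ZBL} K.~Zeger, A.~Bist and T.~Linder, ``Universal source coding with codebook transmission,'' \emph{IEEE Trans. Commun.}, vol.~42, 1994.

\bibitem{CEG} P.~A.~Chou, M.~Effros and R.~M.~Gray, ``A vector quantization approach to universal noiseless coding and quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{Fowler} J.~E.~Fowler, ``Generalized threshold replenishment: An adaptive vector quantization algorithm for the coding of nonstationary sources,'' \emph{IEEE Trans. Image Process.}, vol.~7, 1998.

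\bibitem{Gal} R.~G.~Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{K00} I.~Kontoyiannis, ``Pointwise redundancy in lossy data compression and universal lossy data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{Frieze} A.~M.~Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol.~81, 1990.

\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan, ``Algorithmic barriers from phase transitions,'' in \emph{Proc. 49th IEEE FOCS}, 2008.

\bibitem{ES} B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, 1981.

\bibitem{Hoef} W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.

\end{thebibliography}

\end{document}
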